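\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\diamond$\vskip12pt}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bU}{{\bf U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ho}{{\bf H}_{\sigma,0}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Nonexistence of Steady Micropolar Flows in an Annulus\\ with a Navier Wall at a Critical Viscosity}
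\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stationary micropolar system with variable density in the plane, with mixed Dirichlet and Navier conditions for the velocity. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa obtained weak solutions and optimal boundary controls under a restriction on the viscosities. We show that some restriction is necessary, even for constant density, zero flux and arbitrarily small smooth data. For any positive dynamic and vortex viscosities we find a large annulus, a friction coefficient and a critical angular viscosity $\mu_2^*$ with the following properties. If $\mu_2>\mu_2^*$, the problem is solvable for all data with bounded density. If $\mu_2=\mu_2^*$ and the density is constant, there is no weak solution, symmetric or not, for small multiples of any smooth boundary data outside an explicit hyperplane. The same holds for a variable inflow density, if the density law is constant outside a proportionally small interval. For suitable control sets the control problem then has no admissible state, and as $\mu_2\downarrow\mu_2^*$ the least cost of tracking a velocity grows exactly like $(\mu_2-\mu_2^*)^{-2}$.
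\end{abstract}

\section{Introduction}

In Eringen's micropolar model \cite{Eringen} the particles of a fluid spin independently of the flow, and the stress tensor is not symmetric. The model is used for suspensions, and a variable density allows it to describe streams of different composition. A steady plane flow with velocity $\bu$, microrotation $w$, density $\rho$ and pressure $p$ satisfies
\begin{equation}\label{sys}
\left\{\begin{array}{rcl}
-\mu_1\Delta\bu+\rho\,\bu\cdot\nabla\bu+\nabla p&=&2\mu_r\rot w+\rho{\bf f},\\
-\mu_2\Delta w+\rho\,\bu\cdot\nabla w+4\mu_rw&=&2\mu_r\rot\bu+\rho g,\\
\bu\cdot\nabla\rho\ =\ {\rm div}\,\bu&=&0.
\end{array}\right.
\end{equation}
Here $\mu,\mu_r,\mu_2>0$ are the dynamic, vortex and angular viscosities, $\mu_1=\mu+\mu_r$, $\rot\bu=\partial_1u_2-\partial_2u_1$ and $\rot w=[\partial_2w,-\partial_1w]$. The boundary $\Gamma$ consists of two disjoint closed parts $\Gamma_D$ and $\Gamma_2$, and for some $\alpha\ge0$,
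\begin{equation}\label{bc}
\bu=\bu_b\ \mbox{on }\Gamma_D,\qquad \bu\cdot{\bf n}=0,\ \ [D(\bu){\bf n}+\alpha\bu]_{\rm tang}={\bf 0}\ \mbox{on }\Gamma_2,\qquad w=w_b\ \mbox{on }\Gamma,
\end{equation}
where $D(\bu)$ is the symmetric gradient. Following Frolov \cite{Frolov} (see also \cite{Illarionov,Santos}), one seeks $\rho=\eta(\psi)$. Here $\psi$ is the stream function, and $\eta$ is chosen so that $\rho$ takes given values $\rho_0$ on an inflow arc $\Gamma_0\subset\Gamma_D$.

The classical theory for constant density is presented in \cite{Luk}. For variable density and Dirichlet conditions in a simply connected domain, Vitoriano e Silva \cite{Vitoriano} proved existence when $\min\{\mu,2\mu_2\}>C\|\eta\|_\infty\|w_b\|_{H^{1/2}}$. This is no restriction if $w_b=0$. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite[Theorems 2 and 3]{MOV} treated the mixed conditions (\ref{bc}). They obtained weak solutions and optimal boundary controls under the hypothesis
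\begin{equation}\label{MOV}
\min\{2\mu_1-C_\eta C\|w_b\|_{H^{1/2}(\Gamma)}-C\mu_r,\ \mu_2-C\mu_r\}>0,
\end{equation}
where $C$ depends on the domain and $C_\eta$ bounds the density. Unlike the previous condition, (\ref{MOV}) restricts the viscosities however small the data are. One may ask whether this is only a feature of the proof.

The closest results that we know concern the Navier--Stokes equations. Ding, Li and Xin \cite{DLX} found a critical viscosity for the stability of the rest state between slip walls that supply energy. An example of Korobkov and Ren, reported by Galdi and Yamamoto \cite[Example 2.9]{GY}, gives an unbounded family of flows with nonzero flux in an annulus with slip walls. That example rules out an a priori estimate, but not existence. We prove nonexistence, with zero flux through each wall and with $\alpha\geq0$.

Given $\mu,\mu_r>0$ and an upper bound for the density, we find a large annulus with inner circle $\Gamma_D$ and outer circle $\Gamma_2$, a friction coefficient (zero or positive, at will) and a number $\mu_2^*>0$ for which the following hold.
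\begin{enumerate}
\item At $\mu_2=\mu_2^*$, smooth data of small size $\delta$ admit a weak solution only if an explicit linear functional of the data is $O(\delta^2)$ (Theorem \ref{main}). Here we assume $\eta=1$ outside an interval of length $O(\delta)$ about the origin, which allows constant as well as variable inflow densities. For example, let $\rho\equiv1$, let ${\bf f},g,w_b$ vanish, and let $\bu_b$ be a small nonzero multiple of a smooth field with zero flux and nonzero circulation. Then there is no weak solution.
\item For $\mu_2>\mu_2^*$ the usual Leray--Hopf argument gives a solution for all data and bounded $\eta$ (Theorem \ref{exist}). By item 1 this half-line cannot be extended. For the unsolvable boundary data of Theorem \ref{non}, every solution has norm of exact order $(\mu_2-\mu_2^*)^{-1}$ as $\mu_2\downarrow\mu_2^*$.
\item There are data and control sets of the kind considered in \cite{MOV}, including the inflow condition, with no admissible state at $\mu_2^*$ (Corollary \ref{control}). So (\ref{MOV}) cannot be dropped from either of the two theorems of \cite{MOV} cited above.
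\end{enumerate}

At $\mu_2^*$ the viscous quadratic form is nonnegative and vanishes on one circular flow $X_0$. The problem is thus at resonance, in the sense of Landesman and Lazer \cite{LL}. Rotationally symmetric solutions are excluded by the Fredholm alternative, and the work lies in excluding all the others, whose size is not bounded a priori. The energy identity places every solution within distance $C\sqrt{\delta(1+|t|)}$ of some $tX_0$. We then improve $\sqrt\delta$ to $\delta$, uniformly in the Reynolds number $t$. The relative size $|t|^{-1/2}$ and the boundary layer width $|t|^{-1/3}$ are those of the stability theory of Couette flow between no-slip walls \cite{CLWZ}. Our use of a tangential derivative as a multiplier is related to the positivity estimate of Guo and Nguyen \cite{GN}. No result of these two papers is needed.

Section 2 fixes the notation and the problems. Section 3 constructs the critical viscosity and proves existence above it. Section 4 proves the necessary condition for solvability, and Section 5 draws the consequences for weak solutions and controls.

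\section{Statement of the Problem}

\subsection{Function Spaces}

Consider (\ref{sys})--(\ref{bc}) in the annulus $r_0R<|{\bf x}|<R$, with $R\ge1$. We pass to the variables ${\bf x}/R$, $R\bu$, $R^2w$, and work from now on in
$$\Omega=\{r_0<r<1\},\qquad \Gamma_D=\{r=r_0\},\qquad\Gamma_2=\{r=1\},\qquad d=r-r_0 .$$
The stream function is unchanged, the sources are rescaled, and the friction coefficient becomes $R\alpha$, which we again call $\alpha$. The viscosity $\mu_2$ is replaced by $\nu$, and the term $\rho\,\bu\cdot\nabla w$ acquires a factor $j$, where
$$\nu=\mu_2/R^2,\qquad j=R^{-2}\in(0,1].$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and set
\begin{gather*}
{\bf H}_\sigma=\{\bv\in{\bf H}^1(\Omega):{\rm div}\,\bv=0,\ \bv\cdot{\bf n}=0\mbox{ on }\Gamma_2\},\qquad
\Ho=\{\bv\in{\bf H}_\sigma:\bv={\bf 0}\mbox{ on }\Gamma_D\},\\
\HH=\Ho\times H^1_0(\Omega),\qquad \HH_c=\Big\{[\bv,\varphi]\in\HH:\int_{\Gamma_2}v^\theta=0\Big\}.
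\end{gather*}
Here $\bv=v^r{\bf e}_r+v^\theta{\bf e}_\theta$, and we put $\bv^\perp=-v^\theta{\bf e}_r+v^r{\bf e}_\theta$. For a function $f$, $\dot f$ is its derivative in $\theta$, $\bar f$ is its mean in $\theta$, and $\tilde f=f-\bar f$. On vector fields these operations act on the polar components. A prime on a radial function is the derivative in $r$. Thus
\begin{equation}\label{conv}
\by\cdot\nabla\bv=y^r\partial_r\bv+r^{-1}y^\theta(\dot\bv+\bv^\perp).
\end{equation}
Solenoidal fields satisfy $2|D(\bv)|^2=|\rot\bv|^2-4\det\nabla\bv$. Polarizing and integrating, we get
\begin{equation}\label{curl}
2(D(\bu),D(\by))=(\rot\bu,\rot\by)-2\int_{\Gamma_2}u^\theta y^\theta\qquad(\bu\in{\bf H}_\sigma,\ \by\in\Ho).
\end{equation}
By Korn's inequality, $\|\nabla\by\|$, $\|D(\by)\|$ and $\|\rot\by\|$ are therefore equivalent norms on $\Ho$.

The symbol $\lesssim$ denotes an inequality up to a constant depending only on the parameters $\mu,\mu_r,r_0,\alpha$ and on the numbers $\nu_*,M$ fixed below. It never depends on $j$. Let $\|f\|_\circ=\|f(r,\cdot)\|_{L^2(0,2\pi)}$, a function of $r$. On each circle,
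\begin{equation}\label{circle}
\|\tilde f\|_\circ\le\|\dot f\|_\circ,\qquad \sup_\theta|f|^2\lesssim\|f\|_\circ(\|f\|_\circ+\|\dot f\|_\circ).
\end{equation}
If $f\in H^1(\Omega)$ vanishes on $\Gamma_D$, then
\begin{equation}\label{hardy}
\begin{gathered}
\|f\|_\circ\lesssim d^{1/2}\|\nabla f\|,\qquad\|f/d\|\lesssim\|\nabla f\|,\\
\|f\|\lesssim\|d^{1/2}f\|^{2/3}\|\nabla f\|^{1/3},\qquad\|f\|_{L^4(d<h)}\lesssim h^{1/2}\|\nabla f\|.
\end{gathered}
\end{equation}
The first two are the Cauchy--Schwarz and Hardy inequalities in $r$. The third follows from the second by H\"older's inequality, and the fourth from the first and (\ref{circle}).

Each $\bv\in\Ho$ equals $\rot\xi$ with $\xi=0$ on $\Gamma_D$. Then $rv^r=\dot\xi$, $v^\theta=-\partial_r\xi$, and $\tilde\xi=0$ on $\Gamma$. In the same way,
\begin{equation}\label{stream}
\|\xi\|_\circ\lesssim d^{3/2}\|\nabla\bv\|,\quad|\xi|\lesssim d\|\nabla\bv\|,\quad\|\xi/d^2\|\lesssim\|\nabla\bv\|,\quad\|\tilde\xi\|_\circ\lesssim(1-r)\|\nabla\bv\|.
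\end{equation}
Since $\bv\cdot\nabla\xi=0$, every radial function $\lambda$ satisfies
\begin{equation}\label{transp}
\bv\cdot\nabla(\lambda\tilde\xi)=v^r(\lambda'\tilde\xi+\lambda\bar v^\theta).
\end{equation}

\begin{lemma}\label{ineq}
Let $\bv$ and $\bz=\dot\bv$ belong to $\Ho$, and let $N=\|d^{1/2}\bz\|$. Then, for any function $f$,
\begin{gather}
\|\tilde\bv\|\lesssim N^{2/3}\|\nabla\bv\|^{1/3},\qquad\|v^r\|_\circ\lesssim d^{-1/4}N,\qquad\|v^rf\|\lesssim N\sup_r d^{-1/2}\|f\|_\circ,\label{N}\\
|(\bv\cdot\nabla\bv,\bz)|\lesssim\|\nabla\bv\|\,N\,\|\bz\|^{1/2}\|\nabla\bz\|^{1/2}.\label{cubic}
\end{gather}
\end{lemma}
\begin{proof}
The first bound in (\ref{N}) follows from (\ref{circle}) and (\ref{hardy}). The function $rv^r$ is the stream function of $\bz$, has zero mean, and vanishes on $\Gamma$. Hence $\|v^r\|_\circ\lesssim\int_r^1\|\bz\|_\circ\lesssim N|\log d|^{1/2}$ and $\sup_\theta|v^r|\lesssim\|\bz\|_\circ$. These give the other two bounds.

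By (\ref{conv}) and an integration by parts in $\theta$,
$$(\bv\cdot\nabla\bv,\bz)=\int_\Omega v^r\big(\partial_r\bv\cdot\bz+3r^{-1}v^\theta z^\theta\big)+\int_\Omega r^{-1}v^\theta|\bz|^2 .$$
The first integral obeys (\ref{cubic}) because $|v^r|^2\lesssim\|v^r\|_\circ\|\bz\|_\circ\lesssim d\|\bz\|\|\nabla\bz\|$. The second is at most a constant times
$$\int\|\bv\|_\circ\|\bz\|_\circ\sup_\theta|\bz|\,dr\lesssim\|\nabla\bv\|\int d^{1/2}\|\bz\|_\circ\,\|\bz\|_\circ^{1/2}\|\dot\bz\|_\circ^{1/2}dr,$$
and H\"older's inequality completes the proof.
\end{proof}

\subsection{Definition of Weak Solution}

We always assume that $\bu_b$ has zero flux through $\Gamma_D$, and that $\eta:\mathbb R\to(0,\infty)$ is continuous and bounded. Fix ${\bf x}_0\in\Gamma_D$. For $\bu\in{\bf H}_\sigma$, define $\psi$ by $\bu=\rot\psi$ and $\psi({\bf x}_0)=0$, and put $\rho=\eta(\psi)$. For pairs $Y=[\bv,\varphi]$ and $Z=[\by,q]$ set
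\begin{align*}
A(\bv,\by)&=2\mu_1(D(\bv),D(\by))+2\alpha\mu_1\int_{\Gamma_2}\bv\cdot\by,\\
\A_\nu(Y,Z)&=A(\bv,\by)+\nu(\nabla\varphi,\nabla q)+4\mu_r(\varphi,q)-2\mu_r(\rot\varphi,\by)-2\mu_r(\rot\bv,q),\\
\B(Y,Z)&=(\rho\,\bu\cdot\nabla\bv,\by)+j(\rho\,\bu\cdot\nabla\varphi,q).
\end{align*}
The form $\A_\nu$ is symmetric on $\HH$ and invariant under rotations. The form $\B$ depends on $\bu$. If $P$ is a primitive of $\eta$, then $\rho\bu=\rot P(\psi)$. Therefore $\B(Y,Z)=-\B(Z,Y)$ whenever $Y$ or $Z$ lies in $\HH$. The following is \cite[Definition 1]{MOV} in the scaled variables.

\begin{definition}
A weak solution is a pair $X=[\bu,w]\in{\bf H}_\sigma\times H^1(\Omega)$ with $\bu=\bu_b$ on $\Gamma_D$ and $w=w_b$ on $\Gamma$, such that
\begin{equation}\label{weak}
\A_\nu(X,Z)+\B(X,Z)=(\rho{\bf f},\by)+(\rho g,q)\qquad\forall Z=[\by,q]\in\HH.
\end{equation}
\end{definition}

\subsection{The Boundary Control Problem}

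In \cite{MOV}, $\Gamma_D$ is the union of an inflow (or outflow) arc $\Gamma_0$ starting at ${\bf x}_0$ and its complement $\Gamma_1$. The values $\bu_0,w_0,\rho_0$ are fixed on $\Gamma_0$, and $\eta$ is an extension of $\rho_0\circ(\psi|_{\Gamma_0})^{-1}$. The controls are ${\bf g}_1=\bu_b|_{\Gamma_1}$ and $g_2=w_b|_{\Gamma\setminus\Gamma_0}$. They range over closed convex sets $\mathcal U_1\subset{\bf H}^{1/2}_{00}(\Gamma_1)$ and $\mathcal U_2\subset H^{1/2}_{00}(\Gamma\setminus\Gamma_0)$. The admissible set $\mathcal S_{ad}$ consists of the controls together with their weak solutions. On it one minimizes
$$J=\frac{\beta_1}2\|\rot\bu\|^2+\frac{\beta_2}2\|\bu-\bu_d\|^2+\frac{\beta_3}2\|w-w_d\|^2+\frac{\beta_4}2\|\rho-\rho_d\|^2+\frac{\beta_5}2\|{\bf g}_1\|_{{\bf H}^{1/2}}^2+\frac{\beta_6}2\|g_2\|_{H^{1/2}}^2,$$
where $\beta_i\ge0$ and the targets $\bu_d,w_d,\rho_d$ are square integrable.

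\section{The Critical Viscosity}

\subsection{Linearized Problem}

Given $\mu,\mu_r>0$, fix any $\nu_*\ge4\mu_r^2/\mu_1$. Let $W(r)>0$ be the solution of
$$-\nu_*\Delta W+\frac{4\mu\mu_r}{\mu_1}W=2\mu_r\ \mbox{ in }\Omega,\qquad W=0\ \mbox{ on }\Gamma,$$
and define
$$\omega_0=1+\frac{2\mu_r}{\mu_1}W,\qquad V(r)=\frac1r\int_{r_0}^r\omega_0(s)s\,ds,\qquad\gamma=\frac Vr,\qquad\bU=V{\bf e}_\theta,\qquad X_0=[\bU,W]\in\HH.$$
Then $\rot\bU=\omega_0$, and $V$ is comparable to $d$. The stream function $\Psi=-\int_{r_0}^rV$ is comparable to $-d^2$. We choose $r_0$ and $\alpha$ so that
\begin{equation}\label{crit}
2(1-\alpha)V(1)=1 .
\end{equation}
To see that this is possible, note that $2V(1)=1-r_0^2+\frac{2\mu_r}{\pi\mu_1}\int_\Omega W$. By the maximum principle, $W$ increases when $r_0$ decreases. So $2V(1)$ is a continuous function of $r_0$ that exceeds $1$ for small $r_0$ and tends to $0$ as $r_0\to1$. Hence (\ref{crit}) holds with $\alpha=0$ for one radius, and with some $\alpha\in(0,1)$ for each smaller radius. These parameters are fixed from now on, and we write $\A=\A_{\nu_*}$. In the original variables, $\mu_2^*=\nu_*R^2$.

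\begin{lemma}\label{lin}
The form $\A$ is coercive on $\HH_c$. If $X=[\bu,w]\in{\bf H}_\sigma\times H^1(\Omega)$ has boundary values $\bu_b,w_b$, then
\begin{equation}\label{T}
\A(X,X_0)=\T:=-\mu_1\int_{\Gamma_D}u_b^\theta+\nu_*\int_\Gamma w_b\,\partial_{\bf n}W+2\mu_rV(1)\int_{\Gamma_2}w_b .
\end{equation}
In particular, $\A(X_0,Z)=0$ for all $Z\in\HH$.
\end{lemma}
\begin{proof}
We have $\mu_1\omega_0-2\mu_rW=\mu_1$ and $-\nu_*\Delta W+4\mu_rW=2\mu_r\omega_0$. By (\ref{curl}), the terms of $\A(X,X_0)$ that contain $\bu$ add up to
$$\mu_1\int_\Omega\rot\bu-2\mu_1(1-\alpha)V(1)\int_{\Gamma_2}u^\theta.$$
By (\ref{crit}) and Stokes' theorem, this is the first term of $\T$. The terms that contain $w$ give the other two, since $(\rot w,\bU)=(w,\omega_0)-V(1)\int_{\Gamma_2}w$.

Now let $Y=[\bv,\varphi]\in\HH_c$ and $\omega=\rot\bv$. For $k\ne0$ put $h_k=r^{|k|}e^{ik\theta}$. The field $\rot h_k$ is a gradient, so $\int_{\Gamma_2}v^\theta e^{ik\theta}=\int_\Omega\omega h_k$. The $h_k$ are orthogonal and $\|h_k\|^2\le\pi/2$. Bessel's inequality therefore gives $\int_{\Gamma_2}|\bv|^2\le\frac14\|\omega\|^2$. Using (\ref{curl}) and Poincar\'e's inequality in a strip of width $2$, we find
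$$\A(Y,Y)\ge\frac{\mu_1}2\|\omega\|^2+\nu_*\|\nabla\varphi\|^2-\frac{8\mu_r}\pi\|\omega\|\|\nabla\varphi\|.$$
This form is positive definite, because $64\mu_r^2/\pi^2<8\mu_r^2\le2\mu_1\nu_*$.
\end{proof}

The field $\bU\cdot\nabla\bU=-r^{-1}V^2{\bf e}_r$ is a gradient. The convective term linearized at $\bU$ is
\begin{equation}\label{L}
\cL\bv=\bU\cdot\nabla\bv+\bv\cdot\nabla\bU=\gamma\dot\bv+2\gamma\bv^\perp+r\gamma'v^r{\bf e}_\theta,\qquad\mbox{so}\qquad(\cL\bv,\bv)=\int_\Omega r\gamma'v^rv^\theta.
\end{equation}

\begin{lemma}\label{pos}
If $\bv,\dot\bv\in\Ho$, then $(\cL\bv,\dot\bv)\ge\frac15\int_\Omega\gamma|\dot\bv|^2$.
\end{lemma}
\begin{proof}
Write $\bv=\rot\xi$. Then $2\gamma\bv^\perp=2\gamma\nabla\xi$, which differs from $-2\gamma'\xi{\bf e}_r$ by a gradient. Since $r\dot v^r=\ddot\xi$ and $\dot v^\theta=-\partial_r\dot\xi$, integration by parts gives
$$(\cL\bv,\dot\bv)=\int_\Omega\gamma|\dot\bv|^2+Q\,(v^r)^2,\qquad Q=\tfrac12r^2\gamma''+\tfrac52r\gamma'=\tfrac12r\omega_0'+\omega_0-2\gamma .$$
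We have $-\Delta\omega_0\le4\mu_r^2/(\mu_1\nu_*)\le1$, and $\omega_0\ge1$ with equality on $\Gamma$. Comparison with $1+(1-r^2)/4$ gives $\omega_0\le5/4$, so $\gamma\le5/8$. Also $(r\omega_0')'\ge-r$ and $\omega_0'(r_0)\ge0$, so $r\omega_0'\ge-1/2$. Hence $Q\ge\frac34-2\gamma\ge-\frac45\gamma$. It remains to use $\|v^r\|_\circ\le\|\dot\bv\|_\circ$.
\end{proof}

\subsection{Weak Solutions above the Critical Viscosity}

The next result is a routine application of the Leray--Hopf method. We include it to show that $\nu_*$ is the exact end of the range of solvability.

\begin{theorem}\label{exist}
Let $\nu>\nu_*$. For all square integrable ${\bf f},g$, all $\bu_b\in{\bf H}^{1/2}(\Gamma_D)$ with zero flux, all $w_b\in H^{1/2}(\Gamma)$ and all bounded continuous $\eta>0$, there is a weak solution.
\end{theorem}
\begin{proof}
Write $Z\in\HH$ as $tX_0+Y$ with $Y=[\bv,\varphi]\in\HH_c$. By Lemma \ref{lin},
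\begin{equation}\label{coerc}
\A_\nu(Z,Z)=\A(Y,Y)+(\nu-\nu_*)\|\nabla(tW+\varphi)\|^2\gtrsim\|\nabla Y\|^2+\min\{1,\nu-\nu_*\}\,t^2 .
\end{equation}
So $\A_\nu$ is coercive on $\HH$. Let $\kappa>0$. Hopf's construction \cite[Chapter II, \S1.4]{Temam} gives a solenoidal extension $\ba$ of $\bu_b$, supported near $\Gamma_D$, with $\|\,|\ba||\by|\,\|\le\kappa\|\nabla\by\|$ on $\Ho$. A cut-off gives an extension $b$ of $w_b$ with $\|b\|_{L^4}\le\kappa$. For $X=[\ba,b]+Z$ we then have
$$|\B(X,Z)|=|\B(Z,[\ba,b])|\le C\kappa\|\nabla Z\|^2+C_\kappa\|\nabla Z\|.$$
For small $\kappa$, Brouwer's theorem yields a bounded sequence of Galerkin solutions of (\ref{weak}). A subsequence converges weakly in $H^1$ and strongly in $L^4$. Its stream functions, and hence its densities, converge uniformly. The limit is a weak solution.
\end{proof}

\section{A Necessary Condition for Solvability}

Fix $M\ge4$. For $0<\delta\le1$, we call the data \emph{$\delta$-small} if
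\begin{equation}\label{small}
\|\bu_b\|_{W^{3,\infty}(\Gamma_D)}\le\delta,\qquad\|w_b\|_{W^{1,\infty}(\Gamma)}\le\delta,\qquad0<\eta\le M,\qquad\eta(s)=1\ \mbox{ for }|s|\ge M\delta .
\end{equation}
Since $|\psi|\le\pi\delta$ on $\Gamma_D$, every continuous inflow density with values in $(0,M]$ has such an extension $\eta$.

Throughout this section the data are $\delta$-small, and $X=[\bu,w]\in{\bf H}_\sigma\times H^1(\Omega)$ has boundary values $\bu_b,w_b$. We assume that for all $Z=[\by,q]\in\HH$,
\begin{equation}\label{eq}
\A(X,Z)+\B(X,Z)=\mathcal F(Z):=({\bf F},\by)+\langle G,q\rangle,\qquad\mbox{where }\ \|{\bf F}\|\le\delta,\ \ \|G\|_{H^{-1}}\le\delta .
\end{equation}
Our aim is to show that $\tau:=\mathcal F(X_0)-\T$ is $O(\delta^2)$.

\subsection{Energy Estimate}

We measure the swirl of the solution by
$$t=\frac1{2\pi V(1)}\int_{\Gamma_2}u^\theta,\qquad\Lambda=1+|t|,\qquad\ell=\frac{1-r_0}5\Lambda^{-1/3},$$
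and extend the data into layers of width $\ell/2$. Let $\chi_0$ be a fixed smooth function, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Put
$$\zeta=\chi_0(d/\ell)\big(\psi(r_0,\theta)-d\,u_b^\theta(\theta)\big),\qquad\ba=\rot\zeta,\qquad b=\chi_0\big({\rm dist}(\cdot,\Gamma)/\ell\big)w_b,\qquad X_b=[\ba,b],$$
where $w_b$ is evaluated at the nearest boundary point. Then $|\partial_r^i\partial_\theta^k\zeta|\lesssim\delta\ell^{-i}$ for $i+k\le3$. In particular,
\begin{equation}\label{lift}
\begin{gathered}
|a^r|+|b|+|\dot b|\lesssim\delta,\qquad|\ba|+|\dot\ba|+|\partial_ra^r|+|\partial_rb|\lesssim\delta\ell^{-1},\qquad|\partial_r\ba|\lesssim\delta\ell^{-2},\\
\|X_b\|_{H^1}+\|\dot\ba\|_{H^1}\lesssim\delta\ell^{-3/2}\lesssim\delta\sqrt\Lambda .
\end{gathered}
\end{equation}
We obtain the decomposition
$$X=tX_0+X_b+Y,\qquad Y=[\bv,\varphi]\in\HH_c,\qquad\bv=\rot\xi,\qquad\psi=t\Psi+\zeta+\xi .$$
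The deviation from the circular flow is measured by
$$\E=\|\nabla Y\|+\delta\sqrt\Lambda,\qquad\eps=\E/\sqrt\Lambda\ \ge\delta .$$
The following lemma does not use equation (\ref{eq}).

\begin{lemma}\label{lifts}
For $Z\in\HH$ we have $|\A(X_b,Z)|+|\B(X_b,Z)|\lesssim\delta\sqrt\Lambda\,(1+\eps)\|\nabla Z\|$. Moreover,
$$|\B(X_0,X_b)|\lesssim\delta\eps,\qquad|\B(X_0,Y)|\lesssim\E^2,\qquad\B(X_0,\bar Y)=0.$$
\end{lemma}
\begin{proof}
By (\ref{conv}) and (\ref{lift}),
$$|\bu\cdot\nabla\ba|\lesssim\delta(\Lambda+\ell^{-2}|\bv|),\qquad|\bu\cdot\nabla b|\lesssim\delta(\Lambda+\ell^{-1}|\bv|).$$
The first field is supported in the inner layer and the second in the two layers. So both have $L^2$ norm $\lesssim\delta(\Lambda\ell^{1/2}+\ell^{-1}\E)$. On these supports, $\by$ and $q$ respectively have $L^2$ norm $\lesssim\ell\|\nabla Z\|$. Together with (\ref{lift}), this proves the first assertion.

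Let $K=P(\psi)-P(\bar\psi)$, so that $|K|\le M|\tilde\psi|$. Let $Z=[\by,q]\in{\bf H}_\sigma\times H^1(\Omega)$. Since $\bar y^r=0$ and $Vy^r=0$ on $\Gamma$,
\begin{align*}
\B(X_0,Z)&=\iint\big(\dot K\,(V'y^\theta+jW'q)+Vy^r\,\partial_rK\big)\,dr\,d\theta\\
&=-\iint K\big(V'\dot y^\theta+jW'\dot q+\partial_r(Vy^r)\big)\,dr\,d\theta .
\end{align*}
This vanishes for $Z=\bar Y$. For $Z=Y$ it is $O(\E^2)$, because $\|\tilde\psi\|\lesssim\E$. For $Z=X_b$, the last bracket is $O(\delta/\ell)$ in the inner layer and $O(\delta)$ in the outer one. By (\ref{stream}), $\|\tilde\psi\|_\circ\lesssim\delta+\ell^{3/2}\E\lesssim\eps$ in the inner layer, and $\|\tilde\psi\|_\circ\lesssim\ell\E$ in the outer one. The integral is therefore $\lesssim\delta\eps+\delta\ell^2\E\lesssim\delta\eps$.
\end{proof}

Equation (\ref{eq}) can be written as
\begin{equation}\label{eqY}
\A(Y,Z)+\B(tX_0+Y,Z)=\G(Z):=\mathcal F(Z)-\A(X_b,Z)-\B(X_b,Z).
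\end{equation}
By Lemmas \ref{lin} and \ref{lifts},
\begin{equation}\label{G}
|\G(Z)|\lesssim\delta\sqrt\Lambda\,(1+\eps)\|\nabla Z\|,\qquad\G(X_0)=\tau+O(\delta\eps),\qquad|\tau|\lesssim\delta .
\end{equation}

\begin{lemma}\label{energy}
If $\delta$ is small enough, independently of $j$ and $X$, then $|\tau|\lesssim\eps^2\lesssim\delta$. Moreover,
\begin{equation}\label{Sigma}
t^2d^2\lesssim\delta\Lambda\qquad\mbox{on }\ \Sigma=\{\rho\ne1\}.
\end{equation}
\end{lemma}
\begin{proof}
Taking $Z=tX_0+Y$ in (\ref{eqY}) gives
\begin{equation}\label{en}
\A(Y,Y)=t\,\G(X_0)+\G(Y).
\end{equation}
By coercivity and (\ref{G}), $\eps^2\lesssim\delta(1+\eps)^2$. Hence $\eps^2\lesssim\delta$. Now (\ref{en}) gives $|t\,\G(X_0)|\lesssim\E^2$. Taking $Z=X_0$ in (\ref{eqY}) gives $|\G(X_0)|=|\B(X_0,Y)|\lesssim\E^2$. Adding the two bounds, we get $|\G(X_0)|\lesssim\eps^2$, and so $|\tau|\lesssim\eps^2$.

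On $\Sigma$ we have $|\psi|\le M\delta$. By (\ref{stream}), $|t|d^2\lesssim|t\Psi|\lesssim\delta+d\E$ there. Multiplying by $|t|$, we obtain $t^2d^2\lesssim\delta\Lambda+\E^2\lesssim\delta\Lambda$.
\end{proof}

It remains to improve $\eps^2\lesssim\delta$ to $\eps\lesssim\delta$ when $j$ is small. We call a sequence of data and solutions of (\ref{eq}) \emph{exceptional} if, along it,
\begin{equation}\label{exc}
j\to0,\qquad\delta\to0,\qquad\delta=o(\eps).
\end{equation}
The index of the sequence is omitted. Along such a sequence, Lemma \ref{energy} and (\ref{G}) give
\begin{equation}\label{exc2}
\eps\to0,\qquad\|\nabla Y\|/\E\to1,\qquad|\G(Z)|\le o(\E)\|\nabla Z\| .
\end{equation}
We shall show that there is no exceptional sequence. We use the expansion
\begin{equation}\label{expand}
\bu\cdot\nabla\bu=t^2\bU\cdot\nabla\bU+t\cL\bv+\bv\cdot\nabla\bv+{\bf s}+{\bf m},\qquad{\bf s}=t\cL\ba+\ba\cdot\nabla\ba,\qquad{\bf m}=\ba\cdot\nabla\bv+\bv\cdot\nabla\ba .
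\end{equation}
The fields ${\bf s}$ and ${\bf m}$ are supported in $d\le\ell/2$. By (\ref{conv}), (\ref{L}) and the bounds on $\zeta$,
\begin{equation}\label{sm}
|{\bf s}|+|\dot{\bf s}|\lesssim\delta\Lambda,\qquad|{\bf m}|\lesssim\delta\big(|\nabla\bv|+\ell^{-1}(|\dot\bv|+|\bv|)+\ell^{-2}|v^r|\big).
\end{equation}

\subsection{Bounded Swirl}

\begin{lemma}\label{bounded}
Along an exceptional sequence, $|t|\to\infty$.
\end{lemma}
\begin{proof}
Otherwise we may assume $t\to t_\infty\in\mathbb R$. Then $\E\to0$ and $\delta=o(\E)$. By (\ref{Sigma}), $(\rho-1)t^2\bU\cdot\nabla\bU=O(\delta)$. Also $|t(\rho-1)|\le C\min\{1,\sqrt\delta/d\}$, which tends to $0$ in $L^4$. Hence (\ref{expand}) gives
$$(\rho\,\bu\cdot\nabla\bu,\by)=t(\cL\bv,\by)+o(\E)\|\nabla\by\|.$$
Since $\bU\cdot\nabla W=0$, we have $j(\rho\,\bu\cdot\nabla w,q)=O(j\E)\|\nabla q\|$. Thus $\hat Y=[\hat\bv,\hat\varphi]=Y/\E$ satisfies
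$$\A(\hat Y,Z)+t(\cL\hat\bv,\by)=o(1)\|\nabla Z\|\qquad\mbox{uniformly in }Z\in\HH .$$
Taking $Z=\hat Y$ and using (\ref{L}), we see that $\|\hat\bv\|$ stays away from zero. So a subsequence of $\hat Y$ has a nonzero weak limit $Y_1=[\bv_1,\varphi_1]\in\HH_c$, and
$$\A(Y_1,Z)+t_\infty(\cL\bv_1,\by)=0\qquad\forall Z\in\HH.$$
By rotation invariance we may replace $Y_1$ by one of its nonzero real Fourier components in $\theta$. Then $\dot Y_1\in\HH$ and $\A(Y_1,\dot Y_1)=0$. By Lemma \ref{pos}, either $t_\infty=0$ or $\dot\bv_1={\bf 0}$. In the second case $v_1^r=0$. In both cases the choice $Z=Y_1$ gives $\A(Y_1,Y_1)=0$, contrary to Lemma \ref{lin}.
\end{proof}

\subsection{Large Swirl}

We first note that $\bu\in{\bf H}^2(\Omega)$. Indeed, $\bu$ solves a Stokes problem with force ${\bf f}_1={\bf F}+2\mu_r\rot w-\rho\,\bu\cdot\nabla\bu$. If ${\bf f}_1\in L^s$ with $1<s\le2$, then $\bu\in W^{2,s}$. Away from $\Gamma_2$ this is the regularity theorem for the Stokes system with Dirichlet data \cite[Chapter IV]{Galdi}. Near $\Gamma_2$, by (\ref{curl}), $\rot\bu$ solves $-\mu_1\Delta\rot\bu=\rot{\bf f}_1$ with boundary value $2(1-\alpha)u^\theta$. So $\rot\bu\in W^{1,s}$ and $\psi\in W^{3,s}$ there. We apply this first with $s=3/2$ and then with $s=2$.

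It follows that $\bz=\dot\bv\in\Ho$ and $\omega=\rot\bv\in H^1(\Omega)$. We put $N=\|d^{1/2}\bz\|$. By (\ref{expand}), the momentum equation is
\begin{equation}\label{mom}
A(\bv,\by)+(t\cL\bv+\bv\cdot\nabla\bv,\by)=e(\by)+(\bk,\by)\qquad\forall\by\in\Ho,
\end{equation}
where
$$e(\by)=-A(\ba,\by)-({\bf s},\by),\qquad\bk={\bf F}+2\mu_r\rot(b+\varphi)-{\bf m}+(1-\rho)\,\bu\cdot\nabla\bu .$$
Let $\dot e$ be defined like $e$, with $\dot\ba,\dot{\bf s}$ in place of $\ba,{\bf s}$. By (\ref{lift}) and (\ref{sm}),
\begin{equation}\label{e}
|e(\by)|+|\dot e(\by)|\lesssim\delta(\sqrt\Lambda+\Lambda\ell^{3/2})\|\nabla\by\|\lesssim\delta\sqrt\Lambda\,\|\nabla\by\| .
\end{equation}

\begin{lemma}\label{Nsmall}
Along an exceptional sequence, $N=o(\eps)$, $\|\tilde\bv\|=o(\ell\E)$ and $\|\bk\|\lesssim\E/\ell$.
\end{lemma}
\begin{proof}
By Lemma \ref{bounded}, $\Lambda\to\infty$ and $|t|/\Lambda\to1$. Put $\kappa=\delta+\eps\Lambda^{-1/4}=o(\eps)$.

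\emph{Step 1: the remainder $\bk$.} Let $S=\|\nabla\bz\|+\E$. For any $h>0$, (\ref{hardy}) and (\ref{stream}) show that in $L^2(d<h)$ the fields $\bz$ and $\bv$ have norm $\lesssim hS$, and $v^r$ has norm $\lesssim h^2S$. With $h=\ell$, (\ref{sm}) gives $\|{\bf m}\|\lesssim\delta S$.

By (\ref{Sigma}), $\Sigma\subset\{d<h\}$ with $h=C\sqrt{\delta/\Lambda}$. We estimate the other terms of (\ref{expand}) in $L^2(\Sigma)$, using (\ref{conv}), (\ref{hardy}), (\ref{L}) and the bound $|v^r|\lesssim d\|\nabla\bz\|$ from (\ref{stream}):
\begin{align*}
\|t^2\bU\cdot\nabla\bU+{\bf s}\|_{L^2(\Sigma)}&\lesssim\delta\Lambda h^{1/2}\lesssim\delta\Lambda^{3/4},\\
\|t\cL\bv\|_{L^2(\Sigma)}&\lesssim\Lambda h^2S\lesssim\delta S,\\
\|\bv\cdot\nabla\bv\|_{L^2(\Sigma)}&\lesssim\big\|\,|v^r||\nabla\bv|+|\bv|(|\bz|+|\bv|)\big\|_{L^2(\Sigma)}\lesssim h\E S\lesssim\delta S .
\end{align*}
The last step uses $\E^2\lesssim\delta\Lambda$. Therefore
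\begin{equation}\label{k}
\|\bk\|\lesssim\delta\|\nabla\bz\|+\E+\delta\Lambda^{3/4}=\delta\|\nabla\bz\|+\kappa\Lambda^{3/4}.
\end{equation}

\emph{Step 2: the gradient of $\bz$.} We replace $\by$ by $-\dot\by$ in (\ref{mom}), for $\by$ a trigonometric polynomial in $\theta$. We integrate by parts in all terms but the last and let $\by\to\bz$. This gives
$$A(\bz,\bz)+t(\cL\bz,\bz)+(\bz\cdot\nabla\bv,\bz)=\dot e(\bz)-(\bk,\dot\bz).$$
By (\ref{L}) and Ladyzhenskaya's inequality,
$$\|\nabla\bz\|^2\lesssim\Lambda\|\bz\|^2+\E\|\bz\|\|\nabla\bz\|+(\delta\sqrt\Lambda+\|\bk\|)\|\nabla\bz\| .$$
With (\ref{k}) we get $\|\nabla\bz\|\lesssim\sqrt\Lambda\|\bz\|+\kappa\Lambda^{3/4}$. Since $\|\bz\|\lesssim N^{2/3}\|\nabla\bz\|^{1/3}$, Young's inequality yields
\begin{equation}\label{z}
\|\nabla\bz\|\lesssim\Lambda^{3/4}(N+\kappa),\qquad\|\bz\|\lesssim\Lambda^{1/4}(N+\kappa).
\end{equation}

\emph{Step 3: positivity.} Take $\by=\bz$ in (\ref{mom}). By rotation invariance, $A(\bv,\bz)=0$ and $e(\bz)=-\dot e(\bv)$. Lemma \ref{pos} and (\ref{cubic}) give
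$$\Lambda N^2\lesssim\E N\|\bz\|^{1/2}\|\nabla\bz\|^{1/2}+\delta\sqrt\Lambda\,\E+\|\bk\|\|\bz\| .$$
Inserting (\ref{k}) and (\ref{z}) and dividing by $\Lambda$, we obtain
$$N^2\lesssim\eps(N+\kappa)^2+\delta\eps+\kappa(N+\kappa).$$
As $\eps\to0$, it follows that $N^2\lesssim\kappa^2+\delta\eps=o(\eps^2)$. Now (\ref{N}) gives $\|\tilde\bv\|=o(\eps\Lambda^{1/6})=o(\ell\E)$. Finally, (\ref{k}) and (\ref{z}) give $\|\bk\|\lesssim\eps\Lambda^{3/4}\lesssim\E/\ell$.
\end{proof}

\begin{lemma}\label{vsmall}
Along an exceptional sequence, $\|\nabla\tilde\bv\|=o(\E)$.
\end{lemma}
\begin{proof}
It suffices to prove $\|\tilde\omega\|=o(\E)$.

\emph{Step 1: near the walls.} Let $\chi(r)\in[0,1]$ equal $1$ within distance $\ell$ of $\Gamma$ and $0$ beyond distance $2\ell$, with $|\chi^{(i)}|\lesssim\ell^{-i}$ for $i\le2$. We take $\by=\rot(\chi\tilde\xi)\in\Ho$ in (\ref{mom}). As $\tilde\xi=0$ on $\Gamma$, its $L^2$ norm on the support of $\chi$ is $\lesssim\ell\|\tilde\bv\|$. Hence
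$$\|\by\|\lesssim\|\tilde\bv\|=o(\ell\E),\qquad\|\rot\by-\chi\tilde\omega\|\lesssim\ell^{-1}\|\tilde\bv\|=o(\E),\qquad\|\nabla\by\|\lesssim\E .$$
So the right side of (\ref{mom}) is $o(\E^2)$. By (\ref{curl}) and the trace inequality $\int_{\Gamma_2}|\tilde\bv|^2\lesssim\|\tilde\bv\|\E$,
$$A(\bv,\by)=\mu_1\int_\Omega\chi\tilde\omega^2+o(\E^2).$$
Up to a gradient, $t\cL\bv+\bv\cdot\nabla\bv$ equals $(t\omega_0+\omega)(t\bU+\bv)^\perp$. The convective term is therefore
$$-\big(t\omega_0+\omega,\ (t\bU+\bv)\cdot\nabla(\chi\tilde\xi)\big).$$
The part containing $\omega_0$ equals $t\int_\Omega\omega_0'\chi v^r\tilde\xi$, which vanishes because $2rv^r\tilde\xi=\partial_\theta(\tilde\xi^2)$. In the other part we use $\omega=-\Delta\xi$, integration by parts and (\ref{transp}). It equals
$$-t\int_\Omega(\gamma\chi)'\,\tilde\xi\,z^\theta-\int_\Omega\omega\,v^r(\chi'\tilde\xi+\chi\bar v^\theta).$$
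In the inner layer, $|(\gamma\chi)'|\lesssim1$ and $d^{-1/2}\tilde\xi$ has $L^2$ norm $\lesssim\ell^{3/2}\E\lesssim\eps$. In the outer layer, the $L^2$ norm of $(\gamma\chi)'\tilde\xi$ is controlled by that of $\tilde\bv$ in the same layer, which is $\lesssim N$. So the first term is $O(\Lambda N(\eps+N))=o(\E^2)$. By (\ref{hardy}) and (\ref{stream}), $\|\chi'\tilde\xi+\chi\bar v^\theta\|_\circ\lesssim d^{1/2}\E$. By (\ref{N}), the second term is then $O(N\E^2)$. We conclude that $\int_\Omega\chi\tilde\omega^2=o(\E^2)$.

\emph{Step 2: away from the walls.} Let $\chi_1(r)\in[0,1]$ equal $0$ within distance $\ell/2$ of $\Gamma$ and $1$ beyond distance $\ell$, with $|\chi_1'|\lesssim\ell^{-1}$. Where $\chi_1\neq0$, the fields $\ba$ and ${\bf s}$ vanish, and (\ref{mom}) gives
$$-\mu_1\Delta\omega+(t\bU+\bv)\cdot\nabla\omega+t\omega_0'v^r=\rot\bk .$$
We test with $\chi_1^2\omega$ and put $I=\|\nabla(\chi_1\omega)\|$. The transport term becomes $-\int_\Omega\chi_1\chi_1'v^r\omega^2$. By (\ref{hardy}) and (\ref{N}), $\|v^r\chi_1\omega\|\lesssim NI$ and $\|v^r\|\lesssim N$. Thus
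$$I^2\lesssim\ell^{-2}\E^2+\ell^{-1}\E NI+\Lambda N\E+\|\bk\|(I+\ell^{-1}\E).$$
Since $\Lambda N\lesssim\sqrt\Lambda\,\E\lesssim\ell^{-2}\E$, we obtain $I\lesssim\E/\ell$. Consequently,
$$\int_\Omega\chi_1\tilde\omega^2=(\rot(\chi_1\omega),\tilde\bv)\le I\|\tilde\bv\|=o(\E^2).$$
As $\chi+\chi_1\ge1$, the lemma follows.
\end{proof}

\begin{lemma}\label{none}
There is no exceptional sequence.
\end{lemma}
\begin{proof}
By (\ref{exc2}) and Lemma \ref{vsmall}, it suffices to show that $\|\nabla\tilde\varphi\|$ and $\|\nabla\bar Y\|$ are $o(\E)$ along such a sequence.

Let $\lambda=-W'/V$, so that $|\lambda|\lesssim d^{-1}$ and $|\lambda'|\lesssim d^{-2}$. By (\ref{hardy}) and (\ref{stream}), $\lambda\tilde\xi\in H^1_0(\Omega)$ and $\|\nabla(\lambda\tilde\xi)\|\lesssim\|\nabla\tilde\bv\|=o(\E)$. We test (\ref{eqY}) with $Z=[{\bf 0},q]$, where $q=\tilde\varphi-\lambda\tilde\xi$. Since $\bar q=0$ and $(\rho\,\bu\cdot\nabla q,q)=0$, we get
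$$\nu_*\|\nabla q\|^2\le o(\E)\|\nabla q\|+|(\rho\Theta,q)|,\qquad\Theta=\bu\cdot\nabla(tW+\bar\varphi+\lambda\tilde\xi).$$
The function $\lambda$ was chosen so that $\bv\cdot\nabla W+\bU\cdot\nabla(\lambda\tilde\xi)=0$. With (\ref{transp}), this leaves
$$\Theta=ta^rW'+\ba\cdot\nabla(\bar\varphi+\lambda\tilde\xi)+v^r\bar\varphi'+v^r(\lambda'\tilde\xi+\lambda\bar v^\theta).$$
We use (\ref{lift}) for the first two terms and the last two bounds of (\ref{N}) for the others:
$$\|d\,\Theta\|\lesssim\delta\Lambda\ell^{3/2}+\delta\E+N\E=o(\E).$$
Hardy's inequality gives $\|\nabla q\|=o(\E)$, and hence $\|\nabla\tilde\varphi\|=o(\E)$.

Next we test (\ref{eqY}) with $\bar Y\in\HH_c$. By Lemma \ref{lifts}, $\A(\bar Y,\bar Y)=\G(\bar Y)+\B(\bar Y,\tilde Y)$. As $\bar v^r=0$,
$$\B(\bar Y,\tilde Y)=\int_\Omega\rho\,(a^r+v^r)\big((\bar v^\theta)'\tilde v^\theta+j\bar\varphi'\tilde\varphi\big)-\int_\Omega r^{-1}(\rho u^\theta-tV)\,\bar v^\theta v^r .$$
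By (\ref{N}) and (\ref{lift}), the first integral is $O((\delta+N)\E^2)$. By (\ref{Sigma}), $\|\rho u^\theta-tV\|\lesssim\sqrt{\delta\Lambda}+\E\lesssim\sqrt\Lambda$. So the second integral is $O(\sqrt\Lambda\,N\E)$. Both are $o(\E^2)$, and coercivity gives $\|\nabla\bar Y\|=o(\E)$.
\end{proof}

We can now state the main estimate.

\begin{theorem}\label{main}
Let $\mu,\mu_r>0$, $\nu_*\ge4\mu_r^2/\mu_1$ and $M\ge4$, and let $r_0$ and $\alpha\ge0$ satisfy (\ref{crit}). There are $j_0,\delta_0,C>0$ with the following property. If $0<j\le j_0$, $0<\delta\le\delta_0$, the data satisfy (\ref{small}), and (\ref{eq}) has a solution with these boundary values, then
$$\big|({\bf F},\bU)+\langle G,W\rangle-\T\big|\le C\delta^2,$$
where $\T$ is given by (\ref{T}).
\end{theorem}
\begin{proof}
Suppose that for every $n$ there is a solution with $j,\delta\le1/n$ and $\eps>n\delta$. These solutions form an exceptional sequence, contrary to Lemma \ref{none}. Hence $\eps\lesssim\delta$ for all small $j$ and $\delta$. Lemma \ref{energy} then gives $|\tau|\lesssim\delta^2$.
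\end{proof}

\section{Nonexistence of Weak Solutions and of Optimal Controls}

In this section the parameters are those of Theorem \ref{main}, and $j\le j_0$. In the original variables this means that the outer radius is at least $j_0^{-1/2}$.

\begin{theorem}\label{non}
For each $c_0>0$ there are $\delta_1,c,C>0$ with the following property. Let $0<\delta\le\delta_1$, ${\bf f}={\bf 0}$ and $g=0$. Assume that the data satisfy (\ref{small}) and $|\T|\ge c_0\delta$.
\begin{enumerate}
\item[(i)] If $\nu=\nu_*$, there is no weak solution.
\item[(ii)] If $0<|\nu-\nu_*|\le\delta$, every weak solution satisfies $\|\bu\|\ge c\,\delta/|\nu-\nu_*|$.
\item[(iii)] If $0<\nu-\nu_*\le\delta$, weak solutions exist, and each satisfies $\|[\bu,w]\|_{H^1}\le C\delta/(\nu-\nu_*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here the constants may also depend on $c_0$. Put $\sigma=\nu-\nu_*$. A weak solution satisfies the identity in (\ref{eq}) with ${\bf F}={\bf 0}$ and $\langle G,q\rangle=-\sigma(\nabla w,\nabla q)$. Either $|\sigma|\|\nabla w\|>\delta$, or Theorem \ref{main} applies and gives
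$$c_0\delta\le C\delta^2+|\sigma|\|\nabla w\|\|\nabla W\|.$$
For small $\delta_1$, both cases imply $|\sigma|\|\nabla w\|\gtrsim\delta$. This proves (i).

Let $b_1$ be an extension of $w_b$ with $\|b_1\|_{W^{1,\infty}}\lesssim\delta$. Testing (\ref{weak}) with $[{\bf 0},w-b_1]$ gives $\|\nabla w\|\lesssim\|\bu\|+\delta$. Since $\delta/|\sigma|\ge1$ and $\delta$ is small, (ii) follows.

In (iii), existence is Theorem \ref{exist}. We decompose a solution as in Section 4.1 and test (\ref{weak}) with $Z=tX_0+Y$. With $\mathcal F=0$ in the definition of $\G$, we get
$$\A_\nu(Z,Z)=t\,\G(X_0)+\G(Y)-\sigma(\nabla b,\nabla(tW+\varphi)).$$
Now (\ref{coerc}), (\ref{lift}), (\ref{G}) and $\|\nabla b\|_{L^1}\lesssim\delta$ give $\Lambda\eps^2+\sigma t^2\lesssim\delta\Lambda(1+\eps)^2$. Thus $\eps\lesssim1$, and $\sigma\Lambda^2\lesssim\delta\Lambda$ because $\sigma\le\delta$. It follows that $\|X\|_{H^1}\lesssim|t|+\E\lesssim\Lambda\lesssim\delta/\sigma$.
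\end{proof}

We turn to the control problem. Let $\Gamma_0$ be the half $0\le\theta\le\pi$ of the inner circle, and for $s>0$ put
$$\bu_\star=\sin^3\theta\,{\bf e}_r+\sin^4\theta\,{\bf e}_\theta,\qquad\bu_0=s\,\bu_\star|_{\Gamma_0}\in{\bf H}^{1/2}_{00}(\Gamma_0),\qquad w_0=0 .$$
The fluid enters through $\Gamma_0$, since $\bu_0\cdot{\bf n}<0$ except at the two end points. Let $\mathcal U_1$ and $\mathcal U_2$ consist of the controls for which $\bu_b$ has zero flux and
$$\|\bu_b-s\bu_\star\|_{W^{3,\infty}(\Gamma_D)}\le c_1s,\qquad\|w_b\|_{W^{1,\infty}(\Gamma)}\le c_1s .$$
These sets are nonempty, bounded, closed and convex. Put $\delta=(\|\bu_\star\|_{W^{3,\infty}}+c_1)s$. The circulation of $\bu_\star$ is $3\pi r_0/4\neq0$. By (\ref{T}) we can therefore fix $c_0,c_1>0$, independent of $s$, so that $|\T|\ge c_0\delta$ for all these controls.

\begin{corol}\label{control}
Let $s>0$ be sufficiently small, ${\bf f}={\bf 0}$ and $g=0$. Let $\rho_0:\Gamma_0\to(0,M]$ be continuous, with an extension $\eta$ that satisfies (\ref{small}); for instance, $\rho_0\equiv1$ and $\eta\equiv1$. Then $\mathcal S_{ad}=\emptyset$ for $\nu=\nu_*$, while $\mathcal S_{ad}\ne\emptyset$ for all $\nu>\nu_*$. If $\beta_1+\beta_2>0$, there are $c,C>0$, independent of $\nu$, such that
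$$\frac c{(\nu-\nu_*)^2}\le\inf_{\mathcal S_{ad}}J\le\frac C{(\nu-\nu_*)^2}$$
for all $\nu>\nu_*$ sufficiently close to $\nu_*$.
\end{corol}
\begin{proof}
Theorems \ref{exist} and \ref{non} apply to every pair of controls, with the same constants. The density and the controls are bounded, so (iii) gives the upper bound. The lower bound follows from (ii) if $\beta_2>0$. If $\beta_1>0$, we also use $\|\bu\|\lesssim\|\rot\bu\|+\delta$, which is the norm equivalence on $\Ho$ applied to $\bu$ minus a solenoidal extension of $\bu_b$ of size $O(\delta)$.
\end{proof}

\begin{remark}
Nonexistence also occurs with homogeneous boundary conditions. Take $\nu=\nu_*$, $\eta\equiv1$, $g=0$ and ${\bf f}=s\bU$. For small $s$, a weak solution would give $|s|\|\bU\|^2\le Cs^2$ by Theorem \ref{main}. So there is none for small $s\neq0$.
\end{remark}

\begin{remark}
The effect needs both the microrotation and the curved slip wall. By (\ref{curl}), for $Z=[\by,q]\in\HH$,
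$$\A_\nu(Z,Z)=\mu\|\rot\by\|^2+\mu_r\|\rot\by-2q\|^2+\nu\|\nabla q\|^2-2\mu_1(1-\alpha)\int_{\Gamma_2}|\by|^2 .$$
This form is coercive if $\mu_r=0$, or if $\by$ is required to vanish on $\Gamma_2$. It can degenerate because the friction law in (\ref{bc}) ignores the antisymmetric part of the stress. Our results concern that law only.
\end{remark}

\begin{remark}
The smallness of $j$ is used only in Lemma \ref{bounded}, and the constants $j_0,\delta_0$ are not explicit. We do not decide whether the problem is solvable for all data when $\nu<\nu_*$.
\end{remark}

\end{document}
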